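\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Limits of shape design by the topological derivative in plane elastic contact problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several methods of topology optimization use the topological derivative of the energy both to move the boundary and to open holes. A recent example is a phase field algorithm of Tan, Feng and Zhu for hemivariational inequalities in frictional contact. Such methods aim at a design for which the magnitude $T$ of the topological derivative equals a threshold $\ell>0$ on the free boundary and is at least $\ell$ in the material. For homogeneous isotropic plane elasticity with sharp interfaces and no body force, we prove that no design with a Lipschitz hole has this property, whatever the surface loads, supports and friction law. An explicit stress field around a cusped hole shows that the local obstruction needs a regularity assumption. We then find how far the condition must be relaxed to admit many smooth holes. If $T\le\ell$ on their boundaries and $\vartheta\ell\le T\le M\ell$ in the surrounding material, with $M$ and $\vartheta>1/3$ fixed, then a given ring of material encloses only boundedly many of them. The constant $1/3$ is sharp. For a friction bound between two positive constants, the infimum of $\sup T/\inf T$ in a fixed interior region, over all loads and all choices of $N$ smooth holes in a fixed subregion, lies between $3-CN^{-1}\log N$ and $3$.
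\end{abstract}
\end{frontmatter}

\section{Introduction}
In the design of elastic structures with frictional supports, one has to decide where the existing boundaries should lie and where new holes should appear. The shape derivative answers the first question. The topological derivative \cite{SZ99,GGM01} answers the second. It is attractive to let the topological derivative answer both, since it is an explicit function of the stress and is defined throughout the material.

Tan, Feng and Zhu \cite{TFZ} recently derived the topological derivative of the energy for an elastic hemivariational inequality. Their Algorithm 4 inserts it into an Allen--Cahn equation in place of the usual sensitivity, and they observe numerically that this moves interfaces and creates holes. Related methods have a long history in linear elasticity. Thresholding of the topological derivative was used in \cite{CGGM00,GGM01}. The fixed-point iterations of \cite{NBHT07,Suresh10} seek a design whose boundary is a level curve of its own topological derivative. Let $T$ be the magnitude of that derivative for a circular void, and let $\ell>0$ be the threshold set by the volume constraint. The common target is the case $\vartheta=1$ of
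\begin{equation}\label{target}
T=\ell\quad\text{on the free boundary},\qquad T\ge\vartheta\ell\quad\text{in the material}.
\end{equation}

It is known that the boundary value of the topological derivative differs from the shape derivative. The two are used separately in \cite{AGJT05}, and frameworks that reconcile them are developed in \cite{ADF18,GG23}. For plane structures, the classical necessary conditions for maximal stiffness are \eqref{target} with $\vartheta=1/3$. A design satisfying \eqref{target} with $\vartheta=1$ would satisfy these conditions too, so the mismatch does not by itself exclude convergence to such a design. We are not aware of an earlier result that decides whether one exists.

The closest analytical work concerns equal-strength holes, on which the hoop stress has constant modulus. Cherepanov \cite{Cherepanov74} constructed systems of them by conformal maps of slit domains; see also \cite{Antipov}. Their periodic counterparts are the Vigdergauz microstructures \cite{Vigdergauz94,GK95}. Under shear, the optimal cavity found in \cite{CGMS98} has corners at which the hoop stress changes sign. Allaire and Aubry \cite{AA99} showed that periodic microstructures cannot attain the optimal energy bound for such loads. Their result concerns global optimality for a class of loads, whereas \eqref{target} is a local condition.

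We show here how far the use of the topological derivative in \cite{TFZ} can be taken, for homogeneous isotropic plane bodies without body force. Theorem \ref{thm1} states that \eqref{target} with $\vartheta=1$ fails in every neighbourhood of every Lipschitz hole. It also bounds the residual from below in terms of the Lipschitz constant and the local energy. Theorem \ref{thm2} treats smooth holes under a stress bound. For every $\vartheta>1/3$, the number of holes inside a curve is at most a constant times a scale-invariant length of the curve. This is false for $\vartheta=1/3$. Thus the classical conditions are the strictest member of the family \eqref{target} that allows arbitrarily fine smooth perforation with bounded stress. Theorem \ref{thm3} shows that the corresponding factor $3$ is asymptotically sharp within the contact problem itself.

The main difficulty is that, on a Lipschitz hole, the hoop stress could change sign on an arbitrary measurable set. We exclude this by a degree estimate for the gradient of the Airy function. The boundary then turns out to be analytic, and its total curvature forces $T$ to decrease into the material somewhere. The complex representation of stresses \cite{Muskhelishvili}, the use of a Schwarz function to obtain regularity (cf.\ \cite{Sakai91}), and the index of isotropic points of a stress field are classical tools. All our results concern sharp interfaces and true voids.

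Section \ref{sec2} sets up the model. Section \ref{sec3} proves the obstruction at a single hole, and Section \ref{sec4} bounds the number of holes. Section \ref{sec5} contains the examples and the sharp constant. Section \ref{sec6} concludes, and an approximation lemma is proved in the Appendix.

\section{Modelling designs driven by the topological derivative}\label{sec2}
\subsection{State problem and topological derivative}
Let $D\subset\mathbb R^2$ be a bounded Lipschitz domain. Let $\Gamma_D,\Gamma_N,\Gamma_C$ be disjoint relatively open parts of $\partial D$, the first two nonempty. A design is a domain $\Omega\subset D$ that coincides with $D$ near these parts. The rest of $\partial\Omega$ is traction free. The stress is $\bm\sigma=2\mu\bm\varepsilon+\lambda(\operatorname{tr}\bm\varepsilon)I$, with constants $\mu>0$ and $\lambda+\mu>0$. Put
\[
a(\bm u,\bm v)=\int_\Omega\bm\sigma(\bm u):\bm\varepsilon(\bm v),\qquad
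\bm V_1=\{\bm v\in H^1(\Omega;\mathbb R^2):\ \bm v|_{\Gamma_D}=\bm 0,\ v_\nu|_{\Gamma_C}=0\}.
\]
Given $\bm g_N\in L^2(\Gamma_N)^2$, a state is a solution $\bm u\in\bm V_1$ of the hemivariational inequality
\begin{equation}\label{hemi}
a(\bm u,\bm v)+\int_{\Gamma_C}j_\tau^0(u_\tau;v_\tau)\ge\int_{\Gamma_N}\bm g_N\cdot\bm v\qquad\forall\,\bm v\in\bm V_1,
\end{equation}
where $j_\tau^0$ is the Clarke derivative of the friction potential. Our lower bounds hold for every solution and every potential. For the upper bound in Theorem \ref{thm3} we assume
\begin{equation}\label{law}
j_\tau(t)=\int_0^{|t|}\mu_f,\qquad \mu_f\text{ continuous},\qquad 0<\mu_0\le\mu_f\le\mu_1.
\end{equation}
This covers Tresca friction and the slip-weakening law in the experiments of \cite{TFZ}. Under \eqref{law}, minimizing the potential energy $J$ gives a solution of \eqref{hemi}. Uniqueness will not be needed.

For a circular inclusion of contrast $r\in[0,1)$, the topological derivative used in \cite[Section 5.3]{TFZ} is
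\[
d_TJ=-\frac{\pi(1-r)}{2(1+ra_2)}\Big[(1+a_2)\,\bm\sigma:\bm\varepsilon+\frac{a_1-a_2}{2}\,\frac{1-r}{1+ra_1}\operatorname{tr}\bm\sigma\operatorname{tr}\bm\varepsilon\Big],
\quad a_1=\frac{\lambda+\mu}{\mu},\quad a_2=\frac{\lambda+3\mu}{\lambda+\mu}.
\]
Introduce the trace and the complex deviator of the stress,
\[
s=\sigma_{11}+\sigma_{22},\qquad q=\sigma_{11}-\sigma_{22}-2i\sigma_{12}.
\]
Then $\operatorname{tr}\bm\varepsilon=s/(2\lambda+2\mu)$ and $\bm\sigma:\bm\varepsilon=(s^2+a_1|q|^2)/(4\lambda+4\mu)$. Substitution gives $d_TJ=-c_rT$, where
\begin{equation}\label{T}
T=s^2+\beta|q|^2,\qquad \beta=2\,\frac{1+ra_1}{1+ra_2},\qquad c_r=\frac{\pi(1-r)(\lambda+2\mu)}{8\mu(\lambda+\mu)(1+ra_1)}.
\end{equation}
A void corresponds to $\beta=2$. We allow every $\beta>0$. The results therefore also apply to the strain energy density ($\beta=a_1$) and to the squared von Mises stress of a plate ($\beta=3$).

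\begin{remark}
When the volume multiplier is added to $d_TJ$, the phase field equation of \cite[Algorithm 4]{TFZ} takes the form
\[
\partial_t\phi=\kappa_1\Delta\phi+\phi(1-\phi)(\phi-\tfrac12)+c\,(T-\ell)\,\phi^2(1-\phi)^2,\qquad c>0.
\]
The last term pushes towards void where $T<\ell$. For constant $T$, a planar front between $0$ and $1$ can be at rest only if $T=\ell$, as multiplication by $\phi'$ shows. This motivates \eqref{target} with $\vartheta=1$. The pure phases are stationary whatever the sign of $T-\ell$, so a computation may stop without satisfying \eqref{target}. We make no claim about convergence of the diffuse equation.
\end{remark}

\subsection{Stress fields near holes}
Identify $\mathbb R^2$ with $\mathbb C$, and write $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. The letters $c,C$ denote positive constants that may change from line to line.

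\begin{definition}
A \emph{hole} of $\Omega$ is a closed Jordan region $K$ with an open neighbourhood $W\subset D$ such that $W\cap\Omega=W\setminus K$. It is \emph{smooth} if $\partial K$ is a $C^\infty$ curve. It is \emph{Lipschitz} if it is the image of a closed disc under a bi-Lipschitz map of the plane onto itself.
\end{definition}
A bi-Lipschitz embedding of a circle extends to a bi-Lipschitz map of the plane \cite{Tukia80}. Hence every hole whose boundary is locally a Lipschitz graph is a Lipschitz hole, and corners are allowed. For a Lipschitz hole, $y\in\partial K$ and small $t>0$,
\begin{equation}\label{density}
|K\cap B(y,t)|\ge ct^2,\qquad ct\le\operatorname{length}(\partial K\cap B(y,t))\le Ct.
\end{equation}

\begin{definition}
Let $K$ be a finite disjoint union of closed Jordan regions in an open set $W$. A stress field $(s,q)\in L^2_{\rm loc}(W)$ that vanishes on $K$ is \emph{admissible} if
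\begin{equation}\label{adm}
\partial s+\bar\partial q=0\ \text{ in }\mathcal D'(W),\qquad s=\re F\ \text{ in }W\setminus K,
\end{equation}
for a single-valued holomorphic function $F$. We again call the components of $K$ holes.
\end{definition}

\begin{lem}
The stress of any solution of \eqref{hemi}, extended by zero, is admissible near any finite union of holes.
\end{lem}
\begin{proof}
Test \eqref{hemi} with $\pm\bm v$, where $\bm v\in C_c^\infty(W)^2$. This shows that the extended stress is divergence free, which is the first equation in \eqref{adm}. In $W\setminus K$, the Lam\'e system is the Cauchy--Riemann system for $(\lambda+2\mu)\operatorname{div}\bm u+i\mu(\partial_1u_2-\partial_2u_1)$. Finally, $s=2(\lambda+\mu)\operatorname{div}\bm u$.
\end{proof}

We record some consequences of \eqref{adm}. In $W\setminus K$,
\begin{equation}\label{KM}
q=\Psi-\tfrac12\bar zF'(z)\quad\text{with $\Psi$ holomorphic}.
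\end{equation}
Thus $s$ and $q$ are biharmonic there and satisfy the usual interior estimates.

On a simply connected neighbourhood of a single hole $K$, there is a real Airy function $\psi\in H^2_{\rm loc}$ with $s=\Delta\psi$ and $q=-4\partial^2\psi$. We normalize it to vanish inside $K$. The map $A=4\partial\psi$ and its Jacobian $J_A$ satisfy
\begin{equation}\label{A}
dA=s\,d\bar z-q\,dz,\qquad J_A=|q|^2-s^2,\qquad T=(1+\beta)s^2+\beta J_A.
\end{equation}
Write $d(z)=\dist(z,K)$. If the stress is bounded near $K$, then $A$ is Lipschitz there and $|A|\le Cd$.

If $K$ is smooth, the biharmonic function $\psi$ has zero Cauchy data on $\partial K$ and is smooth up to $\partial K$. Let $\tau$ be the unit tangent, viewed as a complex number. Since $A=0$ on $\partial K$, we get
\begin{equation}\label{bdry}
q=s\bar\tau^2,\qquad T=(1+\beta)s^2\qquad\text{on }\partial K.
\end{equation}
Accordingly, we define the \emph{boundary level} of a hole by
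\[
\ell(K)=(1+\beta)\limsup_{z\to K}s(z)^2,
\]
where $z\to K$ means $0<d(z)\to0$. For a smooth hole, $\ell(K)=\max_{\partial K}T$. For a Lipschitz hole with bounded stress, it is the essential supremum of the boundary values of $T$; see Remark \ref{rem:level}.

\begin{remark}\label{rem:classical}
Let $r=0$. On a smooth free boundary, the shape gradient of $J$ is $\frac12\bm\sigma:\bm\varepsilon=c_0s^2/\pi=c_0T/(3\pi)$. A small interior hole lowers $J$ by $c_0T/\pi$ per unit area. Comparing both with the same volume multiplier gives \eqref{target} with $\vartheta=1/3$. These are the classical first-order conditions for the stiffest design.
\end{remark}

\section{The obstruction at a single hole}\label{sec3}
Throughout this section, $K$ is a single hole and $(s,q)$ is admissible near it. Let $Z$ be a conformal map of $\{|w|>1\}$ onto $\mathbb C\setminus K$ with $Z(\infty)=\infty$.

\subsection{A flux identity}
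\begin{prop}\label{flux}
Suppose that the stress is bounded near $K$ and that $s(z)\to1$ as $z\to K$. Then $Z$ extends holomorphically across the unit circle. Its derivative has a finite number $m$ of zeros on the circle, and they correspond to cusps at which the material fills the angle $2\pi$. Away from the cusps, $T=1+\beta$ on $\partial K$, and
\begin{equation}\label{eq:flux}
\int_{\partial K}\partial_nT=4\pi\beta\,(m-2),
\end{equation}
where the normal $n$ points into the material.
\end{prop}
\begin{proof}
Put $X(\zeta)=Z(e^\zeta)$ with $\zeta=\rho+i\theta$, and regard all fields as functions on a thin strip $0<\rho<\rho_0$. Since $\re F\to1$ as $\rho\to0$, the function $F$ extends across $\rho=0$ by reflection. Hence $|1-s|\le C\rho$. Moreover, $E=e^{F/2}$, $1/E$ and $E_\zeta$ are bounded.

Let $H$ be a holomorphic primitive of $E\Psi\,dz$ on the strip, and put $P=E(\bar z-A)-H$. By \eqref{KM} and \eqref{A},
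\[
dP=E(1-s)\,d\bar z-A\,dE.
\]
Koebe's theorem gives $\rho|X'|\le4d$, and $|A|\le Cd$. So the gradient of $P$ with respect to $\zeta$ is at most $Cd$, which tends to zero uniformly as $\rho\to0$. Thus $P$ extends continuously to $\rho=0$ and is constant there. We choose $H$ so that this constant is zero.

The holomorphic function $S=H/E$ now satisfies $S-\bar X=-A-P/E\to0$. The imaginary parts of $X+S$ and $i(X-S)$ therefore tend to zero. By reflection, $X$ and $S$ extend holomorphically across $\rho=0$. On that line,
\[
S=\bar X,\qquad S'=-\overline{X'}.
\]
A zero of $X'$ on the line is simple, because $X$ is injective on the adjacent small half-disc. This proves the statements about $Z$.

From $H=ES$ and \eqref{KM} we obtain
\[
q=Q+\frac{F_\zeta}{2X'}\,(S-\bar X),\qquad Q=\frac{S'}{X'}.
\]
Consider a point with $\rho=0$ and $X'\ne0$. There $q=Q=-\overline{X'}/X'$, so $T=1+\beta$. Also $\partial_\rho(S-\bar X)=2S'$, so $\partial_\rho q=Q'+F_\zeta Q$. Since $\re(Q'/Q)=\partial_\theta\arg Q=-2\re(X''/X')$, it follows that
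\[
\partial_\rho T=2(1+\beta)\,\partial_\rho s-4\beta\re\Big(1+\frac{wZ''(w)}{Z'(w)}\Big),\qquad w=e^{i\theta}.
\]
We integrate over $0\le\theta\le2\pi$. The term $\partial_\rho s=\partial_\theta\im F$ has integral zero, since $F$ is single valued. Write $Z'=e^{h}\prod_{j=1}^m(1-w_j/w)$, with $|w_j|=1$ and $h$ holomorphic on $\{|w|\ge1\}\cup\{\infty\}$. On the circle, $\re(wZ''/Z')=\re(wh')-m/2$, and $wh'$ has mean zero. The integral of $\partial_\rho T$ is thus $-8\pi\beta(1-m/2)$, which is \eqref{eq:flux}.
\end{proof}

\subsection{Lipschitz holes}
\begin{lem}\label{bounded}
If $K$ is Lipschitz and $s$ is bounded near $K$, then $q$ is bounded near $K$.
\end{lem}
\begin{proof}
Let $\eta\in C_c^\infty(W)$ equal one near $K$. The Beurling transform $\mathcal B$ satisfies $\bar\partial\mathcal B=\partial$ and maps bounded, compactly supported functions into BMO \cite{AIM09}. By \eqref{adm}, $q+\mathcal B(\eta s)$ is holomorphic in a neighbourhood of $K$. Hence $q$ has bounded mean oscillation near $K$. By \eqref{density}, $q$ vanishes on a fixed fraction of the disc $B(z,2d(z))$. The mean of $|q|$ over that disc is therefore bounded. The interior estimate in $B(z,d(z))$ then bounds $|q(z)|$.
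\end{proof}

In the next two lemmas we assume, with a view to a contradiction, that
\begin{equation}\label{H}
K\text{ is Lipschitz},\qquad \limsup_{z\to K}|s(z)|\le1,\qquad T\ge1+\beta\ \text{ in the material near }K.
\end{equation}

\begin{lem}\label{blowup}
Assume \eqref{H} and let $z_n\to K$. Suppose that either {\rm(i)} $|s(z_n)|\ge1$ for all $n$, or {\rm(ii)} $\nabla s$ is square integrable in the material near $K$. Then $|s(z_n)|\to1$ and $|A(z_n)|/d(z_n)\to2$.
\end{lem}
\begin{proof}
It suffices to prove this along a subsequence. Put $d_n=d(z_n)$ and consider the fields $(s,q)(z_n+d_nz)$ and the maps $A(z_n+d_nz)/d_n$. Apply the Arzel\`a--Ascoli theorem to the rescalings of the bi-Lipschitz map that defines $K$. Along a subsequence, the rescaled material converges to a domain $G$ that is the image of a half-plane under a bi-Lipschitz map of the plane. Here $0\in G$ and $\dist(0,\partial G)=1$.

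By Lemma \ref{bounded}, we may also assume that the rescaled maps converge locally uniformly to a Lipschitz map $A_*$ vanishing on $\partial G$. The stresses converge locally smoothly in $G$ to a field $(s_*,q_*)$ with
\begin{equation}\label{limit}
|s_*|\le1,\qquad s_*^2+\beta|q_*|^2\ge1+\beta.
\end{equation}
The harmonic function $s_*$ is constant. In case (i) this follows from $|s_*(0)|=1$ and the maximum principle. In case (ii) it follows from the scale invariance of the Dirichlet integral.

Therefore $S=s_*\bar z-A_*$ is holomorphic in $G$ and Lipschitz on $\overline G$, with $S'=q_*$. The quotient $(S(z)-S(y))/(z-y)$ is bounded, and its modulus is $|s_*|$ for distinct $z,y\in\partial G$. We apply the maximum principle for bounded holomorphic functions, which permits finitely many exceptional boundary points. We do so first in $z$ for fixed $y\in\partial G$, and then in $y$ for fixed $z\in G$. This gives $|q_*|\le|s_*|$.

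By \eqref{limit}, $|s_*|=|q_*|=1$ in $G$, so $q_*$ is constant. On $\overline G$, the map $A_*$ is then affine, with linear part $s_*\bar z-q_*z$ of singular values $0$ and $2$. The zero set of this affine map is a line containing $\partial G$. Since $\partial G$ is a bi-Lipschitz image of a line, the two coincide. Hence $|A_*(0)|=2$.
\end{proof}

\begin{remark}\label{rem:level}
The same rescaling identifies $\ell(K)$ for any Lipschitz hole with bounded stress. By the theorems of Fatou and of F. and M. Riesz, at almost every point of $\partial K$ the curve has a tangent and $s$ has a nontangential limit $s_*$. Rescaling along the normal gives a half-plane $G$. The condition $S=s_*\bar z$ on the line $\partial G$ forces $|q_*|\equiv|s_*|$. So $T$ tends to $(1+\beta)s_*^2$ along the normal. Since $s$ is bounded and harmonic, $\ell(K)$ is the essential supremum of these limits. In particular, $\ell(K)\le\limsup_{z\to K}T(z)$.
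\end{remark}

The next lemma is the step that excludes changes of sign of the hoop stress.

\begin{lem}\label{dirichlet}
Under \eqref{H}, $\nabla s$ is square integrable in the material near $K$.
\end{lem}
\begin{proof}
\emph{Step 1.} The function $v=(|s|-1)_+$ is continuous and subharmonic in $W$, and it vanishes on $K$. Let $\mathfrak m=\Delta v$, a locally finite measure. For $y\in\partial K$ and small $\delta$, Jensen's formula gives
\[
\int_{B(y,2\delta)}v\le C\delta^2\int_0^{2\delta}\mathfrak m(B(y,t))\,\frac{dt}{t}.
\]
Integrate in $y$ with respect to arc length and use \eqref{density}. The left side becomes at least $c\delta\int_{\{d<\delta\}}v$. On the right, the integral of $\mathfrak m(B(y,t))$ is at most $Ct$. Hence
\begin{equation}\label{step1}
\int_{\{d<\delta\}}v\le C\delta^2.
\end{equation}

\emph{Step 2.} Let $U=Z(\{1<|w|<1+\epsilon\})$, and let $\gamma$ be its outer boundary. By Lemmas \ref{bounded} and \ref{blowup}(i), we can fix $\epsilon$ so small that, in $U$,
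\begin{equation}\label{collar}
T\ge1+\beta,\qquad |A|\le Cd,\qquad |A|\ge d\ \text{ wherever }|s|\ge1.
\end{equation}
The closed curve $A\circ\gamma$ is real analytic. Its real part is constant or has finitely many intervals of monotonicity, so its winding numbers are bounded. The degree formula for the Lipschitz map $A$ on $U\cup K$ yields
\[
\int_{U\cap\{|A|<\delta\}}J_A=\int_{|\xi|<\delta}\operatorname{wind}(A\circ\gamma,\xi)\,d\xi\le C\delta^2.
\]
By \eqref{A} and \eqref{collar}, $\beta J_A\ge(1+\beta)(1-s^2)$ in $U$. Therefore
\[
\int_{U\cap\{|A|<\delta\}}(1-s^2)\le C\delta^2.
\]
The negative part of this integrand is at most $Cv$. By the last property in \eqref{collar}, it is supported in $\{d<\delta\}$. In view of \eqref{step1}, the same bound then holds with $|1-s^2|$ as integrand. Since $|A|\le Cd$, we conclude that
\begin{equation}\label{step2}
\int_{\{0<d<\delta\}}|1-s^2|\le C\delta^2.
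\end{equation}

\emph{Step 3.} Fix a small $\delta_0>0$. For $3\delta<\delta_0$, choose $0\le\eta_\delta\in C_c^\infty(U)$ with $\eta_\delta=1$ on $\{3\delta\le d\le\delta_0\}$ and $|\Delta\eta_\delta|\le C\delta^{-2}$. We can take $\eta_\delta$ independent of $\delta$ on $\{d\ge\delta_0\}$. Since $s$ is harmonic, \eqref{step2} gives
\[
2\int_U\eta_\delta|\nabla s|^2=\int_U(s^2-1)\Delta\eta_\delta\le C.
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{thm}\label{thm1}
Let $(s,q)$ be admissible in a neighbourhood $W$ of a Lipschitz hole $K$, and let $\ell>0$.

{\rm(a)} If $\ell(K)\le\ell$, then every neighbourhood of $K$ contains material points with $T<\ell$. In particular, no state of \eqref{hemi} on a design with a Lipschitz hole satisfies \eqref{target} with $\vartheta=1$.

{\rm(b)} For all $\Lambda,M\ge1$ there is $c=c(\beta,\Lambda,M)>0$ with the following property. Suppose that $K=\Phi(\overline{B(0,h)})$ and $W=\Phi(B(0,2h))$ for a $\Lambda$-bi-Lipschitz map $\Phi$ of the plane, and that $\int_{W\setminus K}T\le M\ell h^2$. Then
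\[
\ell(K)\ge(1+c)\,\ell\qquad\text{or}\qquad\int_{W\setminus K}(\ell-T)_+\ge c\,\ell h^2.
\]
\end{thm}
\begin{proof}
Since \eqref{adm} is linear, we may take $\ell=1+\beta$.

(a) If the conclusion fails, then \eqref{H} holds. Lemmas \ref{dirichlet} and \ref{blowup}(ii) show that $|s(z)|\to1$ as $z\to K$. The sets $Z(\{1<|w|<1+\epsilon\})$ are connected, so $s$ has one sign near $K$. Changing the sign of the stress if necessary, we can apply Proposition \ref{flux}. The first inequality in \eqref{density} excludes cusps, so $m=0$. Thus $T=\ell$ on $\partial K$ and $\int_{\partial K}\partial_nT=-8\pi\beta<0$. This contradicts $T\ge\ell$.

(b) Normalize $h=1$ and $\Phi(0)=0$. Suppose that there are counterexamples for constants $c_n\to0$. Along a subsequence, $\Phi_n$ converges locally uniformly to a bi-Lipschitz map, which defines sets $K$ and $W$. The stresses are bounded in $L^2$. Along a further subsequence they converge weakly in $L^2_{\rm loc}(W)$ and locally smoothly in $W\setminus K$. After adding imaginary constants, the functions $F_n$ converge as well. The limit is admissible and satisfies $T\ge1+\beta$ in $W\setminus K$.

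The functions $v_n=(|s_n|-\sqrt{1+c_n})_+$ are subharmonic and bounded in $L^2$. They are therefore uniformly bounded on a fixed neighbourhood of $K$. They vanish on $K_n$, so the sub-mean value inequality and \eqref{density} give
\[
\sup_{B(y,t)}v_n\le(1-c')\sup_{B(y,3t)}v_n\qquad(y\in\partial K_n,\ t\le t_0),
\]
with $c',t_0>0$ independent of $n$. Iteration yields $v_n\le C\dist(\cdot,K_n)^\kappa$ near $K$, with $C$ and $\kappa>0$ independent of $n$. Hence the limit satisfies $\ell(K)\le1+\beta$, contradicting (a).
\end{proof}

\section{A bound on the number of holes}\label{sec4}
We now consider $\vartheta<1$. The critical value is easiest to see for a doubly periodic stress field in a plane with a periodic array of smooth holes. By \eqref{bdry}, $q$ either vanishes on the boundary of a hole or winds $-2$ times around each one. In both cases $q$ has a zero, and there $T=s^2$. The maximum principle for $s$ and \eqref{bdry} then give
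\[
\min T\le\frac1{1+\beta}\max_{\partial\Omega}T.
\]
In a bounded body, the zeros of $q$ may all lie where $|s|$ exceeds its values on the holes. The next theorem limits the number of holes for which this can happen.

\begin{thm}\label{thm2}
Let $(s,q)$ be admissible in a bounded open set $W$ with smooth holes $K_1,\dots,K_N$, and put $O=W\setminus\bigcup_jK_j$. Let $\gamma\subset O$ be a smooth Jordan curve whose interior lies in $W$ and contains the holes. Suppose that, for some $\ell>0$, $M\ge1$ and $0<\delta\le1$,
\[
T\le\ell\ \text{ on every }\partial K_j,\qquad \frac{1+\delta}{1+\beta}\,\ell\le T\le M\ell\ \text{ in }O.
\]
Then
\begin{equation}\label{count}
N\le C(\beta,M)\,L\,\frac{\log(2/\delta)}{\delta},\qquad L=\int_\gamma\frac{|dz|}{\dist(z,\partial O)}.
\end{equation}
\end{thm}
\begin{proof}
Normalize $\ell=1+\beta$. Then $|s|\le1$ on each $\partial K_j$, and $T\ge1+\delta$ in $O$. Let $U$ be the part of $O$ inside $\gamma$, and let $\nu$ be the outer normal on $\gamma$. Interior estimates give
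\begin{equation}\label{ongamma}
\int_\gamma(|\nabla s|+|\nabla q|)\le CL.
\end{equation}
Put $\eta=\delta/5$. Where $|s|\le1+\eta$, we have $\beta|q|^2\ge\delta/2$. On this set, the function $b=\log|q|$ and the closed form $\omega=\im(dq/q)$ are smooth, and
\begin{equation}\label{qbounds}
|q|^{-1}\le C\delta^{-1/2},\qquad |b|\le C\log(2/\delta).
\end{equation}

Let $U_\eta=U\cap\{1<|s|<1+\eta\}$. Test $\Delta s=0$ with $\operatorname{sgn}(s)\min\{(|s|-1)_+,\eta\}$, which vanishes on the boundaries of the holes. This gives
\begin{equation}\label{layer}
\int_{U_\eta}|\nabla s|^2\le\eta\int_\gamma|\nabla s|\le C\eta L.
\end{equation}

Choose an even smooth function $0\le\chi\le1$ that equals one on $[0,1+\eta/3]$ and zero on $[1+2\eta/3,\infty)$, with $|\chi'|\le C/\eta$ and $|\chi''|\le C/\eta^2$. Orient all curves counterclockwise. By \eqref{bdry}, $s$ does not vanish on $\partial K_j$, and $\int_{\partial K_j}\omega=-4\pi$. Stokes' theorem for the form $\chi(s)\omega$ gives
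\begin{equation}\label{stokes}
4\pi N=\int_Ud\chi(s)\wedge\omega-\int_\gamma\chi(s)\,\omega.
\end{equation}
By \eqref{ongamma} and \eqref{qbounds}, the last term has modulus at most $CL\delta^{-1/2}$.

Write $\omega=\omega_1dx_1+\omega_2dx_2$. The equilibrium equation in \eqref{adm} reads
\[
(\partial_1b-\omega_2)+i(\partial_2b+\omega_1)=-2\,\partial s/q.
\]
Consequently, $d\chi(s)\wedge\omega=(\nabla\chi(s)\cdot\nabla b+R)\,dx$, where $|R|\le|\chi'(s)||\nabla s|^2/|q|$. By \eqref{qbounds} and \eqref{layer}, $\int_U|R|\le CL\delta^{-1/2}$. Finally, $\chi'(s)$ vanishes near the holes and $\Delta\chi(s)=\chi''(s)|\nabla s|^2$. Hence
\[
\int_U\nabla\chi(s)\cdot\nabla b=\int_\gamma b\,\chi'(s)\,\partial_\nu s-\int_{U_\eta}b\,\chi''(s)|\nabla s|^2.
\]
By \eqref{ongamma}--\eqref{layer}, both terms have modulus at most $CL\delta^{-1}\log(2/\delta)$. Inserting these bounds into \eqref{stokes} proves \eqref{count}.
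\end{proof}

\section{Examples and the sharp constant}\label{sec5}
Both planar examples use a classical construction. Let $S(z)$ be holomorphic outside the holes and continuous up to them, with $S'$ bounded near them. Suppose that $\bar z-S$ is constant on the boundary of each hole. The displacement
\begin{equation}\label{disp}
u_1+iu_2=\frac{z}{4(\lambda+\mu)}+\frac{\overline{S(z)}}{4\mu}
\end{equation}
has stress $s=1$, $q=S'(z)$. Extend $\bar z-S$ into the holes by constants. The extension is locally Lipschitz with differential $s\,d\bar z-q\,dz$, so this stress is admissible.

\subsection{The hypotheses of Theorem \ref{thm1}}
\begin{exam}\label{ex:cusp}
\textbf{Holes with cusps.} For $m\ge3$, the map $Z(w)=w+w^{1-m}/(m-1)$ sends $\{|w|>1\}$ conformally onto the exterior of a hypocycloid with $m$ cusps. Define $S$ by $S(Z(w))=w^{-1}+w^{m-1}/(m-1)$. Then $S=\bar z$ on the hypocycloid, and
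\[
q=\frac{w^{m-2}-w^{-2}}{1-w^{-m}}=w^{m-2},\qquad T=1+\beta|w|^{2m-4}.
\]
Thus $T=1+\beta$ on the boundary and $T>1+\beta$ in all of the material. The boundary is locally the graph of a H\"older function of exponent $2/3$, so Theorem \ref{thm1}(a) fails for admissible fields around such holes. The flux of $T$ is $4\pi\beta(m-2)$, in agreement with \eqref{eq:flux}.
\end{exam}

\begin{exam}
\textbf{A tunnel in three dimensions.} Let $\varrho=(x_1^2+x_2^2)^{1/2}$. The torsion field $\bm u=(-x_2x_3,x_1x_3,0)$ solves the Lam\'e system in $\{\varrho>1\}$ and is traction free on $\{\varrho=1\}$. Its stress is a pure shear of size $\mu\varrho$. Every positive definite isotropic quadratic form of this stress equals $c\varrho^2$, which satisfies \eqref{target} with $\vartheta=1$. So the obstruction does not extend to cylindrical tunnels in space.
\end{exam}

\subsection{Arbitrarily many holes at the critical value}
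The following holes are of the type introduced by Cherepanov \cite{Cherepanov74}. We give the construction because we need univalence and the bound $|q|\le1$ for every $N$.

\begin{exam}\label{ex:many}
\textbf{Equal-strength holes.} Take disjoint real intervals $I_j=[x_j,y_j]$ with $x_j<y_j$, $1\le j\le N$, and put $R(w)=\prod_j(w-x_j)(w-y_j)$. There is a nonzero real polynomial $P$ of degree at most $N$ with
\begin{equation}\label{periods}
\int_{I_j}P\,|R|^{-1/2}=0,\qquad 1\le j\le N.
\end{equation}
It has a zero $\xi_j$ in the interior of each $I_j$, so we may take $P=\prod_j(w-\xi_j)$. Let $k=P/\sqrt R$ on $\mathbb C\setminus\bigcup_jI_j$, with $k(\infty)=1$.

For $\im w>0$, the number $2\arg k(w)$ is the total angle subtended at $w$ by the intervals $[x_j,\xi_j]$, minus that subtended by the intervals $[\xi_j,y_j]$. Hence $\re k>0$. By \eqref{periods}, $k$ has a single-valued primitive $h$ with $h(\bar w)=\overline{h(w)}$. On the upper side of $I_j$, we have $\arg k=\pi/2$ to the left of $\xi_j$ and $\arg k=-\pi/2$ to the right. So $\re h$ is constant there, while $\im h$ is positive in the interior and zero at the ends.

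Put $Z=w+h$. Since $\re Z'>1$, we have $|Z(w)-Z(w')|\ge|w-w'|$ on the closed upper half-plane. The image of the real axis is the graph of a continuous function $Y\ge0$, which is positive on exactly $N$ intervals with disjoint closures. Since $Z\sim2w$ at infinity, the upper half-plane is mapped onto the region above this graph. By symmetry, $Z$ maps $\mathbb C\setminus\bigcup_jI_j$ conformally onto the exterior of $N$ disjoint holes. Their boundaries are regular analytic curves: $Z'\neq0$ on the open sides of $I_j$, and near an endpoint $e$ the map $Z$ is a holomorphic function of $\sqrt{w-e}$ with nonzero derivative.

Define $S(Z(w))=w-h(w)$. On the boundary of each hole, $\bar z-S=2\re h$ is constant. The stress of \eqref{disp} has $s=1$ and $q=(1-k)/(1+k)$, so $|q|\le1$. With $\ell=1+\beta$,
\begin{equation}\label{critical}
T=\ell\ \text{ on the boundaries of all $N$ holes},\qquad \frac{\ell}{1+\beta}\le T\le\ell\ \text{ in the material}.
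\end{equation}
After a translation and a dilation, the holes lie in any prescribed disc. Therefore no bound on $N$ holds in Theorem \ref{thm2} when $\delta=0$.
\end{exam}

We return to the contact problem. Fix smooth Jordan domains $D'\Subset D''\Subset D$. Consider designs $\Omega=D\setminus\bigcup_{j=1}^NK_j$ with $N$ disjoint smooth holes in $D'$. Define
\[
\mathcal R_N=\inf\ \frac{\sup_{\Omega\cap D''}T}{\inf_{\Omega\cap D''}T}.
\]
The outer infimum is taken over these designs, all loads $\bm g_N\in L^2(\Gamma_N)^2$, and all solutions of \eqref{hemi} for which the denominator is positive.

\begin{thm}\label{thm3}
Assume \eqref{law}. There is $C=C(\beta,D',D'')$ such that, for every $N\ge2$,
\[
1+\beta-C\,\frac{\log N}{N}\ \le\ \mathcal R_N\ \le\ 1+\beta.
\]
In particular, $\mathcal R_N\to3$ for the topological derivative associated with circular voids.
\end{thm}
\begin{proof}
Consider a state with ratio $\mathcal R<1+\beta$. Fix a smooth Jordan curve $\gamma\subset D''\setminus\overline{D'}$ surrounding $D'$. Apply Theorem \ref{thm2} with
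\[
W=D'',\qquad \ell=\sup_{\Omega\cap D''}T,\qquad M=1,\qquad \delta=\min\{1,(1+\beta)/\mathcal R-1\}.
\]
The length $L$ is bounded independently of the design, so $N\le C\delta^{-1}\log(2/\delta)$. Either $\delta\le1/N$, or this inequality gives $\delta\le CN^{-1}\log(2N)$. Since $\mathcal R\ge(1+\beta)(1-\delta)$, the lower bound follows.

For the upper bound, place the holes of Example \ref{ex:many} in $D'$. By Lemma \ref{runge}, their stress field is a uniform limit on $\Omega\cap D''$ of constant multiples of stresses of solutions of \eqref{hemi}. Multiplication by a nonzero constant does not change the ratio. Hence \eqref{critical} gives $\mathcal R_N\le1+\beta$.
\end{proof}

\section{Conclusions}\label{sec6}
We have studied plane designs in which one threshold for the topological derivative governs both the position of the boundary and the creation of holes. For a homogeneous isotropic body with sharp interfaces and no body force, the two requirements are incompatible at every Lipschitz hole. By Theorem \ref{thm1}(b), an iteration cannot make both residuals tend to zero while it keeps an isolated hole of controlled size, shape and local energy. For smooth holes with bounded stress inside a fixed ring of material, arbitrarily many holes are possible exactly when the nucleation threshold is at most one third of the boundary threshold. By Remark \ref{rem:classical}, the ratio one third is obtained by moving the boundary with the shape derivative and opening holes with the topological derivative.

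We have not determined the critical ratio for holes with corners. We also do not claim that the term $N^{-1}\log N$ in Theorem \ref{thm3} has the optimal order.

\appendix
\renewcommand{\thelem}{A.\arabic{lem}}
\section{Approximation by states of the contact problem}
The first part of the following proof is the standard duality argument for Runge approximation \cite{Lax56}.

\begin{lem}\label{runge}
Assume \eqref{law}, and let $\Omega$ be one of the designs in the definition of $\mathcal R_N$. Let $\bm u^*\in C^\infty(\overline\Omega)^2$ solve the Lam\'e system and be traction free on the holes. Then there are solutions $\bm u_n$ of \eqref{hemi}, for suitable loads, and numbers $t_n>0$ such that $\bm\sigma(\bm u_n)/t_n\to\bm\sigma(\bm u^*)$ uniformly on $\Omega\cap D''$.
\end{lem}
\begin{proof}
Choose a smooth Jordan domain $D_1$ with $D''\Subset D_1\Subset D$, and put $O_1=\Omega\cap D_1$. By Korn's inequality and elliptic regularity up to the smooth traction-free boundaries, it suffices to approximate $\bm\varepsilon(\bm u^*)$ in $L^2(O_1)$.

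Let $\bm V_0=\{\bm v\in\bm V_1:\bm v|_{\Gamma_C}=\bm0\}$. For $\bm g\in L^2(\Gamma_N)^2$, define $\bm u_{\bm g}\in\bm V_0$ by $a(\bm u_{\bm g},\bm v)=\int_{\Gamma_N}\bm g\cdot\bm v$ for all $\bm v\in\bm V_0$. Suppose that a symmetric tensor field $\bm h\in L^2(O_1)$ is orthogonal to all $\bm\varepsilon(\bm u_{\bm g})$. Define $\bm p\in\bm V_0$ by
\[
a(\bm p,\bm v)=\int_{O_1}\bm h:\bm\varepsilon(\bm v)\qquad\forall\,\bm v\in\bm V_0.
\]
Taking $\bm v=\bm u_{\bm g}$ shows that $\bm p=\bm0$ on $\Gamma_N$. The zero extension of $\bm p$ then solves the Lam\'e system in a small disc centred on $\Gamma_N$. By analyticity, $\bm p=\bm0$ on the connected set $D\setminus\overline{D_1}$. Take $\eta\in C_c^\infty(D)$ equal to one on $D_1$. Integration by parts gives
\[
\int_{O_1}\bm h:\bm\varepsilon(\bm u^*)=a(\bm p,\eta\bm u^*)=a(\bm u^*,\bm p)=0.
\]
Thus $\bm\varepsilon(\bm u^*)$ lies in the $L^2(O_1)$-closure of the strains $\bm\varepsilon(\bm u_{\bm g})$.

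Now fix $\bm g$. Let $\bm u^t$ be any solution of \eqref{hemi} with load $t\bm g$, $t>0$, and put $\bm v^t=\bm u^t/t$. Testing \eqref{hemi} with $-\bm u^t$ and with $\pm\bm v\in\bm V_0$ gives
\[
a(\bm v^t,\bm v^t)+\frac{\mu_0}{t}\int_{\Gamma_C}|v^t_\tau|\le\int_{\Gamma_N}\bm g\cdot\bm v^t,\qquad a(\bm v^t,\bm v)=\int_{\Gamma_N}\bm g\cdot\bm v.
\]
So $\bm v^t$ is bounded, and every weak limit as $t\to0$ lies in $\bm V_0$ and equals $\bm u_{\bm g}$. The inequality also gives $\limsup a(\bm v^t,\bm v^t)\le a(\bm u_{\bm g},\bm u_{\bm g})$, so the convergence is strong. A diagonal sequence completes the proof.
\end{proof}

\end{document}
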